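# The price of re-using data in robust descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust gradient descent replaces the sample mean of the loss gradients by a robust estimate. When one sample is used at every step, the known guarantees under second moment assumptions carry an extra factor of the dimension $d$. We ask how small this factor can be made by the choice of estimator, and determine it up to constants. Consider smooth, strongly convex losses whose partial derivatives have second moments at most $v$. Among all estimators that commute with isometries and stay in the convex hull of their inputs, the best guarantee for the squared distance to the risk minimizer at confidence $1-\delta$ is of order
$$\frac{dv}{\mu^2n}\,\min\Big\{\frac1\delta,\ d\Big\lceil\frac{\log(1/\delta)}{\log d}\Big\rceil,\ n\Big\},$$
where $n$ is the sample size and $\mu$ is the strong convexity parameter. In particular, when $1/\delta\le d$, no such estimator improves on the sample mean by more than a constant. We also find, up to logarithms, the worst-case error of per-coordinate truncation with smoothed multiplicative noise.

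## 1 Introduction

In risk minimization, a learner observes independent copies $z_1,\dots,z_n$ of $z$ and seeks the minimizer $w^*$ of $R(w)=\mathbb E\,\ell(w;z)$. If the loss gradients have only two moments, the squared error of their sample mean at confidence $1-\delta$ scales with $1/\delta$. Robust mean estimators reduce this to $\log(1/\delta)$. Robust gradient descent (RGD) tries to carry the gain over to learning, using such an estimator $A$ in the update
$$w_{t+1}=\pi_{\mathcal W}\big(w_t-\alpha_t\hat g(w_t)\big),\qquad \hat g(w)=A\big(\nabla\ell(w;z_1),\dots,\nabla\ell(w;z_n)\big).\tag{1}$$
Here $\pi_{\mathcal W}$ is projection onto the model $\mathcal W\subset\mathbb R^d$.

The iterates depend on the sample, so a guarantee for $A$ on independent inputs does not apply to them. Holland (2018) handles this by covering $\mathcal W$. For a per-coordinate estimator, he obtains a squared error of order $d^2v/n$ up to logarithms, although the statistical rate is $dv/n$. He suggests that an estimator acting on whole vectors should remove the extra factor. This leads to our question: *which estimator gives the best guarantee for (1), and what is that guarantee?*

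**Review of related work.** Chen et al. (2017) also analyze data re-use by covering, while Prasad et al. (2018) use fresh data at each step. Gao et al. (2025) obtain nearly minimax rates for convex risks when the gradient covariance is bounded in operator norm. In that class the trace can be $d$ times the operator norm, which hides the cost studied here. Other procedures avoid the extra factor, including merged empirical minimizers (Minsker, 2015; Hsu and Sabato, 2016) and single-pass methods (Holland, 2020; Liu, 2025).

The closest negative result is due to Boudou et al. (2026). They show that only affine aggregation preserves monotonicity of gradients, and deduce losses in algorithmic stability. This does not determine the error on independent, uncorrupted data. Karimireddy et al. (2021) and Hoang (2024) prove limits of robust aggregation under adversarial corruption, and Koloskova et al. (2023) study the bias of clipping. We know of no earlier lower bound showing that the extra $d$ is necessary in our setting, even for a single estimator.

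We build on three existing ideas. Writing the sample into the iterate comes from lower bounds for non-smooth gradient descent (Amir et al., 2021; Schliserman et al., 2024; Livni, 2024). Identifying in rounds the observations that an estimator relies on comes from adaptive data analysis (Hardt and Ullman, 2014). Intersecting convex hulls comes from Byzantine agreement (Mendes and Herlihy, 2013; Vaidya and Garg, 2013).

**Our contributions.**

- For smoothed per-coordinate truncation, we give matching bounds up to logarithms. The best scale gives $d^2v/n$, and the originally prescribed scale can give $d^3v/n$.
- For every coordinate-free reweighting of the gradients, we show that a factor $\min\{1/\delta,d,n\}$ is necessary, with a fixed initial point and a polynomial condition number.
- At high confidence the necessary factor becomes $d\log(1/\delta)/\log d$. We attain it with an estimator based on Helly's theorem.

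**Content overview.** Section 2 describes the estimators, section 3 states and discusses the results, and section 4 concludes. All proofs are in Appendix A.

## 2 Overview of the estimators

An estimator is a map $A:(\mathbb R^d)^n\to\mathbb R^d$. It may be tuned using $d,n,\delta,\mu,v$, and the same map is used at every step.

**Smoothed truncation.** Let $\psi(t)=t-t^3/6$ for $|t|\le\sqrt2$, extended continuously by constants. For $s>0$, $\beta\ge1$ and $\zeta\sim N(0,1/\beta)$, put
$$\phi(y)=s\,\mathbb E\,\psi\big(y(1+\zeta)/s\big).$$
The estimator of Holland (2018), which builds on Catoni and Giulini (2017), is $n^{-1}\sum_i\phi(y_i)$, with $\phi$ applied to each coordinate.

**Reweighting.** We call $A$ a *reweighting estimator* if $A(y_1,\dots,y_n)=\sum_ip_iy_i$, where the probability vector $p$ is a function of the matrix $(\|y_i-y_j\|)_{i,j}$. Equivalently, $A$ commutes with isometries and takes values in the convex hull of its inputs. We require neither continuity nor symmetry in the observations, and we place no limit on computation. The class includes the sample mean, the geometric median-of-means, and multivariate Huber estimators, with ties broken equivariantly.

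**The Helly estimator.** Fix an integer $f\ge1$ with $k=(d+1)f\le n/2$. For $F\subset[n]$ of size $f$, let
$$C_F=\operatorname{conv}\Big\{\frac1{n-k}\sum_{i\in I}y_i:\ I\subset[n]\setminus F,\ |I|=n-k\Big\}.$$
Any $d+1$ of these sets intersect, because a single $I$ can avoid $d+1$ choices of $F$. By Helly's theorem they all intersect. The *Helly estimator* is the point of $\bigcap_FC_F$ nearest to the sample mean, and it is a reweighting estimator.

Its output can be written without using any prescribed set of $f$ observations. It therefore excludes the observations that are outliers at $w^*$, even when they cannot be recognized at the current point.

**Computational matters.** Direct evaluation of the Helly estimator takes exponential time. We use it to identify the optimal statistical guarantee.

## 3 Theoretical analysis

**Sketch of the argument.** The main lower bound has three steps.

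1. In directions of very high curvature, convex losses can have essentially arbitrary gradients. We use these directions to attach large *decoy* components to selected observations.
2. The iterate records which observations receive weight, and those observations are given decoys. Few labels have decoys at any one point, so the population moments stay bounded.
3. Once this process stabilizes, the estimator must either neglect informative observations or put weight on observations with decoys. The first choice causes bias. Under the second, an outlier can hide behind a decoy without changing any pairwise distance.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. Norms are Euclidean or operator norms. We write $g(w)=\mathbb E\nabla\ell(w;z)$ and
$$\mathcal K=\min\big\{1/\delta,\ d\lceil\log_d(1/\delta)\rceil,\ n\big\}.$$

**Assumptions with examples.** A *problem* consists of a loss, a distribution, a model, an initial point, and constants $\mu,\lambda,v$ satisfying the following.

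- **A0.** $\mathcal W$ is compact and convex, and $w_0\in\mathcal W$ is non-random.
- **A1.** Each $\ell(\cdot\,;z)$ is $\mu$-strongly convex and $\lambda$-smooth on $\mathbb R^d$.
- **A2.** Some $w^*\in\mathcal W$ has $g(w^*)=0$.
- **A3.** $\mathbb E(\partial_j\ell(w;z))^2\le v$ for all $w\in\mathcal W$ and $j\in[d]$.

These are the assumptions of Holland (2018), with strong convexity required of each loss rather than only of the risk. Our lower bounds therefore also hold in his setting.

Step sizes are arbitrary subject to $0<\alpha_t\le1/\lambda$. We write $\kappa=\lambda/\mu$ and $\Gamma_T=\mu\sum_{t<T}\alpha_t$, so that descent with the true gradient contracts distances by $e^{-\Gamma_T}$. Strong convexity and A3 give the trivial bound
$$\|w-w^*\|^2\le dv/\mu^2\qquad(w\in\mathcal W).\tag{2}$$

**Example 1 (Ridge regression).** The loss $(\langle w,x\rangle-y)^2+\mu\|w\|^2/2$ satisfies the assumptions if $x$ is bounded, $\mathbb Ey^2<\infty$, and $\mathcal W$ contains the risk minimizer.

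**Example 2 (Two benchmarks).** Let $A$ be the sample mean. By Chebyshev's inequality at $w^*$ and (4) below, with probability at least $1-\delta$ we have, for all $T$,
$$\|w_T-w^*\|\le e^{-\Gamma_T}\|w_0-w^*\|+\mu^{-1}\sqrt{dv/(n\delta)}.$$
Outside the form (1), the geometric median of $O(\log(1/\delta))$ independent empirical minimizers has squared error $O(dv\log(1/\delta)/(\mu^2n))$ (Minsker, 2015).

**Analysis with discussion.** We begin with two tools. In each dimension, let $\rho(u)=\vartheta(\|u\|)u$, where $\vartheta$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

**Lemma 3 (Stiff directions).** *There is an absolute constant $C_1\ge4$ with the following property. Let $b:\mathbb R^m\to\mathbb R^{m'}$ be smooth, with $\|b\|,\|Db\|,\|D^2b\|\le H$ and $H\ge1$. Let $0<\epsilon\le1/(16H)$ and $\Lambda=C_1H/\epsilon$, and put*
$$h_b(x,u)=\epsilon\langle b(x),\rho(u/\epsilon)\rangle+\tfrac\Lambda2\|u\|^2.$$

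1. *The Hessian of $h_b$ lies between $\operatorname{diag}(-\frac14I,\frac\Lambda2I)$ and $\operatorname{diag}(\frac14I,\frac{3\Lambda}2I)$.*
2. *$\|\nabla_xh_b\|\le2\epsilon H$, and $\nabla_xh_b=0$ wherever $Db(x)=0$ or $u=0$.*
3. *$\|\nabla_uh_b-\Lambda u\|\le C_1\|b(x)\|\le\epsilon\Lambda$, and $\nabla_uh_b=\Lambda u+b(x)$ when $\|u\|\le\epsilon$.*

**Lemma 4 (Compression).** *Let $Q\ge1$, and take at most $Q^m$ subspaces of $\mathbb R^D$, each of dimension at most $m$. There is a linear map $\Omega:\mathbb R^D\to\mathbb R^{2m}$ with $\|\Omega\|\le1$ and $\|\Omega y\|\ge\|y\|/(200QD)$ on each subspace.*

In all lower bounds below, $\mu$ and $v$ may be prescribed arbitrarily.

**Theorem 5 (Smoothed truncation).** *Run (1) with smoothed truncation at scale $s$.*

*(a) On every problem, with probability at least $1-\delta$, for all $T$,*
$$\|w_T-w^*\|\le e^{-\Gamma_T}\|w_0-w^*\|+\frac{C\sqrt d}{\mu}\Big(\frac vs+\frac{s\,(d\log(3\kappa dn)+\log(1/\delta))}{n}\Big).$$

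*(b) Let $C\le d\le n$ and $s\le cn\sqrt v$. There is a problem with $\kappa\le n^C$ on which, with probability at least $1/6$, for all $T$ with $\Gamma_T\ge C\log n$,*
$$\|w_T-w^*\|^2\ge\frac{cd}{\mu^2}\min\Big\{v,\Big(\frac vs+\frac{sd}n\Big)^2\Big\}.$$

Part (a) is the usual covering argument. Part (b) shows that it is sharp up to logarithms. The best scale is about $\sqrt{nv/d}$, where the squared error is about $d^2v/(\mu^2n)$.

**Remark 6 (The prescribed scale).** Holland (2018) uses $s=\sqrt{nv/(2\log(1/\delta))}$. Fix $\delta<1/6$, take $n=d^2$, and rescale the problem in (b) so that $\lambda=v=1$. Lemma 8 of that paper would give $\sup_w\|\hat g-g\|^2=O(\log d)$, and hence $\limsup_T\mu^2\|w_T-w^*\|^2=O(\log d)$. Part (b) gives order $d$.

That lemma therefore needs a different scale. Its union bound shrinks $\delta$ in the deviation estimate but not in $s$. Part (a) is a corrected version.

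We next show that acting on whole vectors does not remove the factor $d$.

**Theorem 7 (All reweighting estimators).** *Let $A$ be a reweighting estimator, let $K_0=\min\{1/\delta,d,n\}\ge C$, and let $\Gamma\ge3$. There is a problem with $\kappa\le(dne^{\Gamma})^C$ and $\|w_0-w^*\|^2\le CdvK_0/(\mu^2n)$ on which, with probability greater than $\delta$,*
$$\|w_T-w^*\|^2\ge c\,\frac{dv}{\mu^2n}K_0\qquad\text{whenever }3\le\Gamma_T\le\Gamma.$$

The usual stopping time has $\Gamma_T=O(\log n)$, and it is covered with polynomial $\kappa$.

**Remark 8 (Projection).** Theorems 5(b) and 7 also hold when the projection is removed from (1). This is checked in their proofs.

At higher confidence the cost is larger. The next bound also covers per-coordinate rules and uncentered norm clipping, but it gives no control of $\kappa$.

**Theorem 9 (High confidence).** *Let $d\ge8$, $n\ge2d$ and $\delta\le d^{-3}$. Suppose that $A$ is bounded on bounded sets, and that $y\mapsto A(y_1+y,\dots,y_n+y)$ is continuous for all $y_1,\dots,y_n$. There is a problem, with $\mathcal W$ a segment, on which with probability greater than $\delta$,*
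$$\|w_T-w^*\|^2\ge c\,\frac{dv}{\mu^2n}\,\mathcal K\qquad\text{for all }T.$$

**Theorem 10 (Helly estimator).** *Let $d\ge2$ and $f=\lceil\log_d(1/\delta)\rceil$, with $(d+1)f\le n/2$. On every problem, descent with the Helly estimator satisfies, with probability at least $1-\delta$, for all $T$,*
$$\|w_T-w^*\|\le e^{-\Gamma_T}\|w_0-w^*\|+\frac{40}\mu\sqrt{\frac{d^2vf}n}.$$

This bound uses moments only at $w^*$, and its statistical term does not involve $\kappa$.

**Corollary 11 (The price of re-use).** *Let $d,n,1/\delta\ge C$, fix $\mu$ and $v$, and take $\alpha_t=1/\lambda$. Let $\varepsilon_*$ be the infimum of all $\varepsilon$ for which some reweighting estimator guarantees, on every problem,*
$$\mathbb P\big\{\|w_T-w^*\|\le e^{-\Gamma_T/2}\|w_0-w^*\|+\varepsilon\ \text{ for all }T\big\}\ge1-\delta.\tag{3}$$
*Then*
$$c\,\frac{dv}{\mu^2n}\,\mathcal K\le\varepsilon_*^2\le C\,\frac{dv}{\mu^2n}\,\mathcal K.$$

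**Remark 12 (Comparison and excess risk).** For $\delta\le1/d$ and large $n$, the best guarantee for (1) is worse than that of merged empirical minimizers by a factor of order $d/\log d$. Our bounds transfer to excess risk through $\frac\mu2\|w-w^*\|^2\le R(w)-R(w^*)\le\frac\lambda2\|w-w^*\|^2$. The resulting upper and lower bounds differ by a factor $\kappa$, so we claim sharpness only for distance.

## 4 Conclusion

The extra dimension factor in robust descent is present in the iterates themselves, and no reweighting estimator removes it in the worst case. Within this class, robustification improves the order of the guarantee only once $1/\delta$ exceeds $d$. Avoiding the factor calls for a change to the procedure, such as using fresh data or merging solutions.

Our hard problems are ill-conditioned, and the sharp dependence on $\kappa$ remains open. We also do not know whether Theorem 10 can be matched in polynomial time.

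## A Technical appendix

### A.1 Preliminaries

Symbols introduced in a proof are local to it. The *time* taken by a set of steps is the sum of their step sizes.

**Contraction.** If $F$ is $\mu$-strongly convex and $\lambda$-smooth, and $\alpha\le1/\lambda$, then $w\mapsto w-\alpha\nabla F(w)$ is $(1-\alpha\mu)$-Lipschitz. Suppose that for each $w\in\mathcal W$, some such $F$ satisfies $\|\hat g(w)-\nabla F(w)+\nabla F(w^*)\|\le\varepsilon$. Then $\|w_{t+1}-w^*\|\le(1-\alpha_t\mu)\|w_t-w^*\|+\alpha_t\varepsilon$, and so
$$\|w_T-w^*\|\le e^{-\Gamma_T}\|w_0-w^*\|+\varepsilon/\mu.\tag{4}$$

**Bennett's inequality** (Pinelis, 1994, Theorem 3.4). Let $X_i$ be independent centered vectors in a Hilbert space, with $\|X_i\|\le M$ and $\sum_i\mathbb E\|X_i\|^2\le V$. Then
$$\mathbb P\Big\{\Big\|\sum_iX_i\Big\|\ge x\Big\}\le2\big(eV/(Mx)\big)^{x/M}.\tag{5}$$

**Rescaling.** Replacing $\ell(w)$ by $ab\,\ell(w/b)$ and $\mathcal W$ by $b\mathcal W$ multiplies $\mu,\lambda$ by $a/b$ and $v$ by $a^2$. Descent with $A$ on the new problem is rescaled descent with $a^{-1}A(a\,\cdot)$ on the old one, with the same $\kappa$ and $\Gamma_T$. Each of our classes of estimators is closed under this operation, which changes $s$ to $s/a$. It therefore suffices to prove the lower bounds with $\mu=1/2$ and with $v$ an absolute constant.

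**The function $\phi$.** This function is odd, and $|\phi|\le s$. We have $\phi'(y)=\mathbb E[(1+\zeta)\psi'(y(1+\zeta)/s)]$, where $\psi'(t)=(1-t^2/2)_+$ is even. The density of $1+\zeta$ is larger at $t>0$ than at $-t$, so $\phi'\ge0$. Also $\mathbb E|1+\zeta|\le\sqrt2$ and $\mathbb E|1+\zeta|^3<6$, and the latter gives $|\phi'(y)-1|\le3y^2/s^2$. Hence
$$0\le\phi'\le\sqrt2\ \text{ on }\mathbb R,\qquad \tfrac34\le\phi'\le\tfrac54\ \text{ on }[-s/4,s/4].\tag{6}$$

### A.2 Proofs of results in the main text

#### Proof of Lemma 3

We have $\|\rho\|\le2$, and the first two derivatives of $\rho$ are bounded by an absolute constant $C_\rho$. The Hessian form of the first term of $h_b$ at $(\dot x,\dot u)$ has absolute value at most
$$2\epsilon H\|\dot x\|^2+2C_\rho H\|\dot x\|\|\dot u\|+\frac{C_\rho H}\epsilon\|\dot u\|^2\le\tfrac14\|\dot x\|^2+\Big(8C_\rho^2H^2+\frac{C_\rho H}\epsilon\Big)\|\dot u\|^2.$$
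Since $H\le1/\epsilon$, the last coefficient is at most $\Lambda/2$ when $C_1$ is large. The other claims follow from $\nabla_xh_b=\epsilon Db^\top\rho(u/\epsilon)$ and $\nabla_uh_b=\Lambda u+D\rho(u/\epsilon)^\top b$. ∎

#### Proof of Lemma 4

Let $\gamma=1/(200QD)$ and $\Omega=G/(2\sqrt{mD})$, where $G$ is a standard Gaussian $2m\times D$ matrix. By Markov's inequality for the squared Frobenius norm, $\|\Omega\|\le1$ with probability at least $1/2$.

For a unit vector $y$, bounding the Gaussian density by its maximum gives
$$\mathbb P\{\|\Omega y\|\le2\gamma\}\le(8\gamma^2mD)^m/m!\le(8e\gamma^2D)^m.$$
The unit spheres of the subspaces have $\gamma$-nets with at most $(3Q/\gamma)^m$ points in total. A union bound over these points gives failure probability at most $(24e\gamma QD)^m<1/2$. Some $\Omega$ thus has norm at most $1$ and satisfies $\|\Omega y\|>2\gamma$ on the nets. It then satisfies $\|\Omega y\|\ge\gamma$ on the spheres. ∎

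#### Proof of Theorem 5

**Upper bound.** We use $\psi(t)\le\log(1+t+t^2/2)$ (Catoni and Giulini, 2017). Jensen's inequality gives $e^{\pm\phi(y)/s}\le1\pm y/s+y^2/s^2$. For fixed $w$ and $j$, Chernoff's method then gives
$$\mathbb P\{|\hat g_j(w)-g_j(w)|>v/s+sx/n\}\le2e^{-x}.$$
By (2), $\mathcal W$ contains a net of radius $\sqrt{v/n}/\lambda$ with at most $(3\kappa dn)^d$ points. By (6), $\hat g_j-g_j$ is $3\lambda$-Lipschitz. Take a union bound over the net and the coordinates, note that $\sqrt{v/n}\le v/s+s/n$, and apply (4) with $F=R$.

For the lower bound, after rescaling we may assume $s\le n$. We must obtain distance at least $c\sqrt d\min\{1,\,1/s+sd/n\}$.

**Small scales: $sd/n\le1/s$.** Put $\bar s=\max\{s,1\}$ and $p=1/(100\bar s^2)$. Let $z=10\bar s$ with probability $p$, and $z=0$ otherwise. Take $\ell=\|w-z\mathbf 1\|^2/2$, $\mathcal W=[0,1]^d$, $w_0=0$ and $\lambda=2$. Then $w^*=10p\bar s\mathbf 1$.

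With probability at least $1/2$, at most $2pn$ observations are nonzero. Each coordinate evolves by a non-decreasing map. Its gradient estimate is non-positive at $0$, and at $4ps$ it is at least $(1-2p)3ps-2ps>0$. All coordinates therefore stay in $[0,4ps]$ without projection, and the distance is at least $0.06\sqrt d/\bar s$.

**Large scales: construction.** Now $sd/n>1/s$, so $s>1$. Put
$$K=\lfloor\min\{d/1000,\,n/s\}\rfloor,\quad m=d-K-1,\quad G=10Ks/n,\quad N=\lceil d^2s^2\rceil,\quad\sigma=\frac1{64nN}.$$
Then $c\min\{1,sd/n\}\le G\le\min\{10,s/100\}$. Write $w=(x,y_0,y_1,\dots,y_m)$ with $x\in\mathbb R^K$, and let $u=m^{-1}\sum_{i\ge1}y_i-y_0$.

For $q\in[N]$, let $\xi_q=q/(8N)$, and let $x^{(q)}\in[0,\xi_q]$ be the zero of
$$\Phi_q(t)=(1-1/n)\phi(t)+\phi(t-\xi_q)/n.$$
On $[-1/8,1/4]$, (6) gives $\Phi_q'\in[3/4,5/4]$ and $\Phi_q-\Phi_{q+1}\ge3/(32nN)$. Consecutive zeros are therefore more than $4\sigma$ apart. Let $\varphi_q$ be a rescaled smooth bump with values in $[0,1]$, equal to $1$ within $\sigma$ of $x^{(q)}$ and to $0$ beyond $2\sigma$.

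An observation is blank with probability $1-K/n$. Otherwise it is a uniform pair $(j,q)\in[K]\times[N]$. Define
$$\ell(w;z)=\tfrac12\|w\|^2-\xi_qx_j+h_{b_z}(x,u),\qquad b_z(x)=-ms\,\varphi_q(x_j).$$
For a blank observation, omit the linear term and set $b_z=0$. Apply Lemma 3 with $H=Cms/\sigma^2$ and $\epsilon=\sigma/(16H)$. Then A1 holds with $\mu=1/2$ and $\lambda=4\Lambda\le n^C$.

Let $\mathcal W=\{\|w\|_\infty\le40,\ \Lambda|u|\le60\}$ and $w_0=0$. On $\mathcal W$ we have $|u|\le\epsilon$. The bumps have disjoint supports, so $\mathbb Eb_z^2\le m^2s^2/N\le1$. This gives A3 with an absolute $v$.

At the global minimizer of $R$, write $\bar h=\mathbb E\,\partial_uh_{b_z}$. Stationarity gives
$$\|x^*\|_\infty\le1,\qquad y_0^*=\bar h,\qquad y_i^*=-\bar h/m\ \ (i\ge1),\qquad u^*=-(1+1/m)\bar h.$$
Since $u^*$ and $\bar h$ have opposite signs, Lemma 3(3) gives first $|u^*|\le\epsilon$ and then $\Lambda|u^*|\le|\mathbb Eb_z|\le1$. Thus A2 holds, and $\sum_{i\ge0}y_i^*=0$.

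**Large scales: dynamics.** Each $j\in[K]$ occurs exactly once with probability at least $1/e$. Consider the event that at most $10K$ observations are non-blank and at least $K/10$ values of $j$ occur exactly once. By Markov's inequality, its probability is at least $(1/e-0.1)/0.9-0.1>1/6$. We work on this event. The induction below also shows that the unprojected iterates stay in $\mathcal W$.

The gradient estimate for $x_j$ lies between $\phi(x_j-1/4)$ and $\phi(x_j+1/8)$, so $x_j$ stays in $[-1/8,1/4]$. If $j$ occurs exactly once, with label $q$, this estimate is within $\sigma/4$ of $\Phi_q(x_j)$. A step of size $\alpha$ then satisfies
$$|x_j^+-x^{(q)}|\le(1-\tfrac34\alpha)|x_j-x^{(q)}|+\alpha\sigma/4.$$
After time $C\log n$, at least $K/10$ observations therefore have $b_z=-ms$ permanently.

By symmetry $y_1=\dots=y_m=:y$. Put $U=\Lambda u$. The gradient estimates for $y$ and $y_0$ are
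$$\phi(y+U/m)-e_1\quad\text{and}\quad\phi(y_0-U)+e_2,\qquad e_1,e_2\in[0,2G].$$
Suppose that $|y|\le3G$ and $0\le U\le6G$. Both displayed arguments of $\phi$ then lie in $[-s/4,s/4]$. By (6), for some $k_1\in[3/4,2]$ and $k_2\in[3/4,5/4]$,
$$U^+=(1-\alpha\Lambda k_1)U+\alpha\Lambda(e_1+e_2),\qquad y^+=(1-\alpha k_2)y+\alpha k_2(e_1/k_2-U/m).$$
Since $\alpha\Lambda\le1/4$, the bounds on $y$ and $U$ persist.

We have $|y+U/m|\le s/8$. Each observation with $b_z=-ms$ therefore contributes at least $3s/(32n)$ to $e_1$. After time $C\log n$ this gives $e_1\ge3G/3200$, so $e_1/k_2-U/m\ge G/2000$ for large $d$. After a further constant time, $y\ge G/4000$ permanently. Hence $\sum_{i\ge0}y_i=(m+1)y-u\ge cdG$, and $\|w_T-w^*\|\ge c\sqrt d\,G$. ∎

#### Proof of Theorem 7

**Step 1: the data.** Let $K=\lfloor K_0/100\rfloor$, which we may assume is large. Put
$$\tau=\sqrt{dn/K},\quad r=K\tau/n=\sqrt{dK/n},\quad L_0=8nr,\quad B=2L_0,\quad N=\lceil K^2B^2\rceil.$$
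An observation is a pair $z=(q,L)$. With probability $1-K/n$ it is $(0,0)$. Otherwise the label $q$ is uniform on $[N]$, and $L\in[0,L_0]$ is independent of $q$, with
$$\mathbb P\{L\ge y\mid q\ne0\}=\min\{1/K,\ L_0/(K^2y)\},\qquad0<y\le L_0.\tag{7}$$
Integration gives $\mathbb EL^2\le128d$. Since $\mathbb P\{L>0\}=1/n$, we also have $\mathbb EL\le\sqrt{128d/n}\le r/100$.

Call the label vector $\mathbf q=(q_1,\dots,q_n)$ *regular* if its nonzero labels are distinct and number at most $2K$. This has probability at least $1-1/K-K^2/N\ge3/4$. There are at most $(nN+1)^{2K}$ regular vectors.

**Step 2: rounds.** Apply Lemma 4 to the coordinate subspaces of $\mathbb R^N$ of dimension $4K$. This gives vectors $\xi_1,\dots,\xi_N$ in the unit ball of $\mathbb R^{8K}$ with $\|\sum_qc_q\xi_q\|\ge\gamma_1\|c\|$ for all $4K$-sparse $c$, where $\gamma_1=1/(200N^2)$. Put $\xi_0=0$.

For $J\subset[N]$ with $|J|\le2K$, let $e^J_q\in\mathbb R^{2K}$ be the $i$th basis vector if $q$ is the $i$th smallest element of $J$. Let $e_q^J=0$ if $q\notin J$. Define *templates*
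$$Y_0^J=0,\qquad Y_q^J=(\sqrt2\,\tau,\ \xi_q,\ Be_q^J)\quad(q\ne0).$$
For regular $\mathbf q$, let $p_q^J$ be the weight that $A$ gives to the observation with label $q\ne0$ when its inputs have the pairwise distances of $Y^J_{q_1},\dots,Y^J_{q_n}$. Set $p_q^J=0$ for labels not in the sample.

Given thresholds $\frac1{16n}\le\theta_1\le\dots\le\theta_{2K}\le\frac1{8n}$, define
$$J_1=\emptyset,\qquad J_{l+1}=J_l\cup\{q:p_q^{J_l}>\theta_l\},\qquad J_*=J_{2K+1}.$$
If some round adds nothing, then no later round adds anything. Otherwise $J_*$ contains every nonzero label in the sample. In both cases,
$$p_q^{J_*}>1/(8n)\ \Longrightarrow\ q\in J_*.\tag{8}$$

Call a regular $\mathbf q$ *good* if $|p_q^{J_l}-\theta_l|>\gamma_3:=1/(1024nK^3)$ for all $l\le2K$ and all its nonzero labels. Split $[\frac1{16n},\frac1{8n}]$ into $2K$ equal parts, and draw the $\theta_l$ independently, with $\theta_l$ uniform on the $l$th part. Since $J_l$ does not depend on $\theta_l$, a given regular vector fails to be good with probability at most $4K^2\cdot2\gamma_3\cdot32nK=1/4$. We may therefore fix thresholds for which $\mathbb P\{\mathbf q\text{ is good}\}\ge1/2$.

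**Step 3: memory.** For good $\mathbf q$, put $V_l=(1,\sum_qp_q^{J_l}\xi_q)\in\mathbb R^{8K+1}$. The vectors $(c_1V_1,\dots,c_{2K}V_{2K})$, with $c\in\mathbb R^{2K}$, form a subspace of dimension $2K$. Apply Lemma 4 to all sums of two such subspaces. We obtain a map $\Omega=(\Omega_1,\dots,\Omega_{2K})$ into $\mathbb R^{8K}$, with lower bound $\gamma_2=c/(nNK^2)$ on these sums.

Let $\underline c=e^{-4\Gamma}/(20n)$. For $l\le2K+1$, define
$$X_{l,J}=\Big\{\sum_mc_m\Omega_mV_m(\mathbf q):\ \mathbf q\text{ good},\ J_l(\mathbf q)=J,\ \text{all }c_m\ge0,\ c_m\ge\underline c\text{ for }m<l\Big\}.$$
We claim that for $J\ne J'$, the sets $X_{l,J}$ and $X_{l,J'}$ are at distance at least $8\sigma$, where $\sigma=\underline c\gamma_1\gamma_2\gamma_3/16$.

Take good vectors $\mathbf q,\mathbf q'$ that give $J,J'$. Let $m<l$ be the first round after which their sets differ. In that round, some label has weight above $\theta_m+\gamma_3$ for one vector and at most $\theta_m$ for the other. Hence $\|V_m-V_m'\|\ge\gamma_1\gamma_3$. Both vectors have first entry $1$ and remaining part of norm at most $1$, so
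$$c_m\|V_m-V_m'\|\le2\|c_mV_m-c_m'V_m'\|.$$
Applying $\Omega$ proves the claim.

Mollify the indicator of the $2\sigma$-neighborhood of $X_{l,J}$ with a smooth product kernel supported in the ball of radius $\sigma$. This gives functions $\varphi_{l,J}$ with values in $[0,1]$, equal to $1$ within $\sigma$ of $X_{l,J}$. Their first two derivatives are at most $(d/\sigma)^C$, and for fixed $l$ their supports are disjoint.

**Step 4: the loss.** Use orthonormal coordinates $w=(a,x,u)$, where $a\in\mathbb R$ and $u=(u_0,u')\in\mathbb R\times\mathbb R^{10K}$. The block $x$ has all remaining coordinates. There are at least $8K$ of these, and we regard $\Omega$ as mapping into this block, with the $\varphi_{l,J}$ defined on it. Place the $a$ and $u_0$ axes along the normalized indicators of two disjoint sets of $\lfloor d/2\rfloor$ original coordinates.

The coordinate $a$ serves as a clock. Put $\Delta=r/(2K)$, $a^{(l)}=3r-(l-1)\Delta$ and $\omega=\sigma\Delta/4\le\min\{1,\Delta/8\}$. Choose a smooth partition of unity $\chi_1,\dots,\chi_{2K+1}$ on $\mathbb R$ as follows:

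- $\chi_1=1$ on $[a^{(2)},\infty)$, and $\chi_l=1$ on $[a^{(l+1)},a^{(l)}-\omega]$ for $2\le l\le2K$;
- $\chi_{2K+1}=1$ on $(-\infty,2r-\omega]$;
- on the *ramp* $(a^{(l)}-\omega,a^{(l)})$, for $l\ge2$, only $\chi_{l-1}$ and $\chi_l$ are nonzero, and their first two derivatives are at most $C/\omega^2$.

Let $F$ be smooth and convex, with $F'=-1$ on $(-\infty,r]$, $F'=0$ on $[3r/2,\infty)$, and $F''\le C/r$.

Let $\iota=c\,\omega^2\min\{1,r\}$ with $c$ small. Write $\tilde\Omega_l\xi=\Omega_l(0,\xi)$, and put
$$M_l=(I-\iota^2\tilde\Omega_l^\top\tilde\Omega_l)^{1/2},\qquad E_{l,q}(x)=\sum_J\varphi_{l,J}(x/\iota)\,e_q^J.$$
Set $b_z=0$ if $q=0$. Otherwise set
$$b_z(a,x)=\sum_{l\le2K}\chi_l(a)\big(\tau,\ M_l\xi_q,\ BE_{l,q}(x)\big)+\chi_{2K+1}(a)\big(\tau+L,\ \xi_q,\ \sqrt{B^2-2L^2}\,E_{2K+1,q}(x)\big).$$
Let $H\ge B$ bound these fields and their first two derivatives, and take $\epsilon=\iota/(4H)$ in Lemma 3. The loss is
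$$\ell(w;z)=\frac{a^2+\|x\|^2}2+\tau\mathbf 1\{q\ne0\}\,a+LF(a)-\iota\sum_{l\le2K}\chi_l(a)\langle\Omega_l(1,\xi_q),\rho(x)\rangle+h_{b_z}((a,x),u).$$
The model and initial point are
$$\mathcal W=\{|a|\le3r,\ \|x\|\le1,\ \Lambda|u_0|\le2r,\ \Lambda\|u'\|\le2\},\qquad w_0=(3r,0,0).$$

**Step 5: the assumptions.** The gradient and Hessian of the term beginning with $\iota$ have norm at most $\min\{1,r\}/100$. Also $\Lambda\ge B/\omega$, which dominates $LF''$. Thus A1 holds with $\mu=1/2$ and $\lambda=2\Lambda$. All parameters and their reciprocals are polynomially bounded in $d,n,e^\Gamma$, so the same is true of $\kappa$.

Write $b_z=(b_0,b')$. At any $(a,x)$, at most $4K$ labels have a nonzero last block. Therefore
$$\mathbb E\|b'\|^2\le(K/n)(1+4KB^2/N)\le1,\qquad\mathbb Eb_0^2\le Cd,\qquad0\le\mathbb Eb_0\le2r.$$
On $\mathcal W$ we have $\|u\|\le\epsilon$. There the $a$ and $u_0$ components of $\nabla\ell$ have second moment $O(d)$, and the other components together have second moment $O(1)$. The $a$ and $u_0$ axes have entries at most $\sqrt{3/d}$, so A3 holds with an absolute $v$.

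At the global minimizer of $R$, Lemma 3(3) gives $\|u^*\|\le\epsilon$, and then $\Lambda u^*=-\mathbb Eb_z$. The other stationarity equations give
$$\|x^*\|\le\min\{1,r\}/50,\qquad|a^*+r|\le r/16.\tag{9}$$
So A2 holds, and $\|w_0-w^*\|\le5r$.

**Step 6: descent carries out the rounds.** Let $\mathbf q$ be good, and consider the iterates up to time $2\Gamma$. The projection acts separately on $a,x,u_0,u'$. It is inactive on $x$, because $x_{t+1}$ is a convex combination of $x_t$ and a vector of norm at most $1$.

We have $|\hat g_a|\le B$, so each step changes $a$ by at most $\omega$. On $[3r/2,3r]$ we have $r\le\hat g_a\le5\tau$, whatever the weights. Three facts follow.

1. The clock decreases until it enters $(-\infty,2r-\omega]$. This takes time at most $2$, and it never leaves that set.
2. The total time spent on ramps is at most $4K\omega/r=\sigma/2$.
3. For $l\le2K$, crossing the set $\{\chi_l=1\}$ takes time at least $(\Delta-2\omega)/(5\tau)\ge1/(20n)$.

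Call a step *clean* if, for some $l$, we have $\chi_l(a_t)=1$ and $x_t/\iota$ is within $\sigma$ of $X_{l,J_l}$. At a clean step $Db_z=0$. If $l\le2K$, the gradient for label $q$ is
$$\big(a,\ x-\iota\Omega_l(1,0),\ \Lambda u\big)+\mathbf 1\{q\ne0\}\big(\tau,\ -\iota\tilde\Omega_l\xi_q,\ (\tau,M_l\xi_q,Be_q^{J_l})\big).$$
The first summand is common to all observations. The second summands have the same inner products as the templates $Y^{J_l}$. The weights are therefore exactly $p^{J_l}$, and
$$x_{t+1}/\iota=(1-\alpha_t)\,x_t/\iota+\alpha_t\Omega_lV_l.\tag{10}$$
At a clean step with $l=2K+1$, (10) holds with $\Omega_lV_l$ replaced by $0$. At a ramp step, it holds with $\Omega_lV_l$ replaced by a vector of norm at most $\sqrt2+2\epsilon H/\iota\le2$.

We show by induction that every step off the ramps is clean. Suppose this holds before step $t$, and that $\chi_l(a_t)=1$. Unfolding the recursion gives
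$$x_t/\iota=\sum_mc_m\Omega_mV_m+e,\qquad c_m\ge0.$$
By fact 2, $\|e\|\le\sigma$. Any product of the factors $1-\alpha_{t'}$ over earlier steps is at least $e^{-4\Gamma}$. By fact 3, we then have $c_m\ge\underline c$ for all $m<l$. So step $t$ is clean.

**Step 7: the hidden outlier.** Once $a_t\le2r-\omega$, the gradient for $(q,L)$ is
$$(a,x,\Lambda u)+\mathbf 1\{q\ne0\}\Big(\tau+LF'(a),\ 0,\ \big(\tau+L,\ \xi_q,\ \sqrt{B^2-2L^2}\,e_q^{J_*}\big)\Big).$$
If all $L_i=0$, the second summands have the inner products of the templates $Y^{J_*}$. The same is true if $a\le r$, exactly one $L_i$ is positive, and its label lies in $J_*$. This is because
$$(\tau-L)\tau+(\tau+L)\tau=2\tau^2,\qquad(\tau-L)^2+(\tau+L)^2+B^2-2L^2=2\tau^2+B^2.$$
Write $p=p^{J_*}$ and $\bar p=\sum_{q\ne0}p_q$. In both situations,
$$a_{t+1}=\max\{-3r,\ (1-\alpha_t)a_t+\alpha_t\bar a\},\qquad\bar a=-\tau\bar p+\sum_{i:\,q_i\ne0}L_ip_{q_i}.\tag{11}$$
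We now condition on a good $\mathbf q$ and distinguish two cases.

*Case 1: $|\tau\bar p-r|\ge r/2$.* With conditional probability at least $(1-1/K)^{2K}\ge1/16$, all $L_i$ vanish. If $\bar a\ge-r/2$, then $a_t\ge-r/2$ throughout. If $\bar a\le-3r/2$, then (11) and fact 1 give $a_t\le-5r/4$ from time $6$ onwards.

*Case 2: $|\tau\bar p-r|<r/2$.* Then $\bar p>K/(2n)$. The labels with $p_q>1/(8n)$ therefore have total weight at least $K/(4n)$, and by (8) they lie in $J_*$. For each such label, consider the event that its observation has $L\ge r/p_q$ while all other $L_i$ vanish. These events are disjoint. By (7), their union has conditional probability at least
$$\frac1{16}\sum_{q:\,p_q>1/(8n)}\min\Big\{\frac1K,\frac{8np_q}{K^2}\Big\}\ge\frac1{16K}.$$
On this union $\bar a\ge-r/2$, and (11) applies whenever $a_t\le r$. Steps have length at most $\omega$, so $a_t\ge-r/2$ throughout.

By (9), both cases give $|a_T-a^*|\ge r/8$ for $3\le\Gamma_T\le\Gamma$. The overall probability is at least $1/(32K)>\delta$, and $r^2=dK/n$. This proves the theorem.

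Finally, the projection was used only to ensure $\|u_t\|\le\epsilon$ and $|\hat g_a|\le B$. Without it, $u_{t+1}=(1-\alpha_t\Lambda)u_t-\alpha_t\sum_ip_ib_{z_i}$ gives $\|u_t\|\le H/\Lambda\le\epsilon$. Likewise $a_t\ge-2\tau$, which gives the bound on $\hat g_a$. The proof then applies with the maximum in (11) omitted. ∎

#### Proof of Theorem 9

**Patterns.** Put $m=d-1$ and
$$k=\min\{\lfloor\tfrac13\log_d(1/\delta)\rfloor,\ \lfloor n/(2m)\rfloor\},\quad K=mk,\quad\tau=\sqrt{dn/K},\quad r=K\tau/n,\quad B=d^2\tau.$$
Then $k\ge1$, $c\mathcal K\le K\le n/2$, and $\delta\le d^{-3k}$. Take an orthonormal basis $e_0=\mathbf 1/\sqrt d,\ e_1,\dots,e_m$, and set
$$\theta_j=e_0+(m\tau/B)e_j\quad(j\in[m]),\qquad\theta_0=\frac1m\sum_{j\ge1}\theta_j.$$
Each $\theta_j$ is within $1/d$ of $e_0$.

A *pattern* $\pi$ is a list $I_1,\dots,I_m$ of disjoint $k$-subsets of $[n]$. For $x\in[r/3,r/2]$, put $y_i^\pi(x)=-xe_0+Be_l$ if $i\in I_l$, and $y_i^\pi(x)=-xe_0$ for all other $i$. Let $A^\pi(x)$ be the estimate on these inputs. It is continuous in $x$.

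Say that $\pi$ has type $0$ if $\langle A^\pi(x),\theta_0\rangle\le0$ on the whole interval. Otherwise, some $j\ge1$ has $\langle A^\pi(x),\theta_j\rangle>0$ on a nondegenerate subinterval, and we give $\pi$ one such type $j$. Either at least half of all patterns have type $0$, or some type $j\ge1$ has frequency at least $1/(2m)$. Fix the corresponding $j\in\{0,\dots,m\}$, and put $\nu=\|\theta_j\|\in[1,1.01]$ and $\theta=\theta_j/\nu$. Define
$$(M(\pi),\,L,\,p,\,a_0)=\begin{cases}\big(\bigcup_lI_l,\ \tau/\nu,\ K/n,\ 0\big),&j=0,\\ \big(I_j,\ m\tau/\nu,\ k/(mn),\ -r\big),&j\ge1.\end{cases}$$
In both cases $pL^2\le d$, and
$$\langle y_i^\pi(x),\theta\rangle=-x/\nu+L\,\mathbf 1\{i\in M(\pi)\}.\tag{12}$$

**The problem.** An observation consists of a Bernoulli($p$) mark $\eta$ and an independent uniform label $q\in[N]$, where $N\ge KB^2+n^2$. Write $w=a\theta+u$ with $u\perp\theta$. Take
$$\ell(w;z)=a^2/2+L\eta a+h_{b_z}(a,u),\qquad\mathcal W=\{a\theta:|a|\le r\},\qquad w_0=a_0\theta,$$
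with $b_z$ defined as follows.

Call a sample *bad* if its labels are distinct and its set of marked indices is $M(\pi)$ for some pattern $\pi$ of type $j$. For each bad sample, choose such a $\pi$. Also choose a closed interval of values $a=-x/\nu$ on which the defining inequality of its type holds. There are finitely many samples, so these intervals can be taken nondegenerate and disjoint. They lie in $[-r/2,-r/4]$.

On the interval of a bad sample with labels $q_1,\dots,q_n$, set
$$b_z(a)=\varphi(a)\,P^\perp\Big(\nu ae_0+B\sum_l\sum_{i\in I_l}\mathbf 1\{q=q_i\}\,e_l\Big).$$
Here $P^\perp$ projects onto $\theta^\perp$, and $\varphi$ is a smooth bump with values in $[0,1]$, supported in the interval and equal to $1$ on its middle third. Set $b_z=0$ off these intervals.

Lemma 3 gives A1, with $\mu=1/2$ and $\lambda=2\Lambda$, for all small $\epsilon$. The entries of $\theta$ are at most $2/\sqrt d$, and $\mathbb E\|b_z\|^2\le2(1+KB^2/N)\le4$. This gives A3. The point $a^*=-pL$ equals $-r/\nu$ if $j=0$ and $-r/(m\nu)$ otherwise. Since $b_z(a^*)=0$, A2 holds with $w^*=a^*\theta$.

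**The barrier.** The gradients on $\mathcal W$ are bounded and do not depend on $\epsilon$. We may thus take $\epsilon$ so small that every step is shorter than every middle third.

Suppose the sample is bad and $a$ lies in its middle third. By (12), the gradients are exactly $y_i^\pi(-\nu a)$, so the update does not move toward $a^*$. This middle third separates $a_0$ from $a^*$, and the iterates can never cross it. Hence $|a_T-a^*|\ge r/10$ for all $T$.

**Probability.** The labels are distinct with probability at least $1/2$. Given its size, the marked set is uniform, and so is $M(\pi)$ for a uniform pattern.

Suppose $j=0$. Then $K$ is a mode of the number of marks, and that number is at most $2K$ with probability at least $1/2$. It therefore equals $K$ with probability at least $1/(4K+2)$. A sample is bad with probability at least $1/(20K)>d^{-3k}$.

Suppose $j\ge1$. There are exactly $k$ marks with probability at least $(np/k)^k(1-p)^n\ge(2m)^{-k}$. A sample is bad with probability at least $\frac12(2m)^{-k-1}>d^{-3k}$.

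Both probabilities exceed $\delta$, and $r^2=dK/n$. ∎

#### Proof of Theorem 10

Let $Y_i=\nabla\ell(w^*;z_i)$ and $\sigma^2=dv$, so that $\mathbb EY_i=0$ and $\mathbb E\|Y_i\|^2\le\sigma^2$. With $k=(d+1)f$, put
$$\Theta=4\sigma\sqrt{nd/f},\quad\theta=\sigma\sqrt{n/k},\quad\tilde Y_i=Y_i\mathbf 1\{\|Y_i\|\le\Theta\},\quad Z_i=(\|\tilde Y_i\|-\theta)_+.$$
The probability that at least $f$ of the $Y_i$ have norm above $\Theta$ is at most $\binom nf(\sigma^2/\Theta^2)^f\le(e/(16d))^f$.

We have $\|\mathbb E\tilde Y_i\|\le\sigma^2/\Theta$ and $\mathbb EZ_i\le\sigma^2/\theta$. Apply (5) to the centered $\tilde Y_i$ and to the centered $Z_i$, with $M=2\Theta$, $V=n\sigma^2$ and $x=2f\Theta$. Except with probability $4(e/(64d))^f$, this gives
$$\Big\|\sum_i\tilde Y_i\Big\|\le\frac{n\sigma^2}\Theta+2f\Theta,\qquad\sum_iZ_i\le\frac{n\sigma^2}\theta+2f\Theta.$$
The total failure probability is at most $d^{-f}\le\delta$.

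Outside the failure event, choose $F$ of size $f$ containing every $i$ with $\|Y_i\|>\Theta$. Every $I\subset[n]\setminus F$ of size $n-k$ then satisfies
$$\Big\|\sum_{i\in I}Y_i\Big\|\le\Big\|\sum_{i\le n}\tilde Y_i\Big\|+k\theta+\sum_{i\le n}Z_i\le20\sigma\sqrt{ndf}.$$
At each $w$, the estimate lies in $C_F$. Thus $\hat g(w)=\sum_ip_i\nabla\ell(w;z_i)$, where $p$ is a mixture of uniform distributions on such sets $I$. Since $n-k\ge n/2$, we get $\|\sum_ip_iY_i\|\le40\sigma\sqrt{df/n}$. Now apply (4) to the function $\sum_ip_i\ell(\cdot\,;z_i)$, with $p$ held at its value for $w$. ∎

#### Proof of Corollary 11

For the upper bound, use the best of Example 2, Theorem 10 and (2). If Theorem 10 does not apply, then $n\le4d\lceil\log_d(1/\delta)\rceil$, so (2) takes its place.

For the lower bound, suppose first that $\delta>d^{-3}$ or $n<2d$. Then $\mathcal K\le3K_0$. Apply Theorem 7 with $\Gamma$ a large absolute constant, and choose $T$ with $\Gamma-1\le\Gamma_T\le\Gamma$. The first term in (3) is then at most half the lower bound on the distance, which gives the claim.

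In the remaining case, apply Theorem 9 and let $T\to\infty$. Its hypotheses hold because reweighting estimators stay in the convex hull and commute with translations. ∎
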